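\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\overline{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Rigidity of order preservation for Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether two Ising Hamiltonians that rank the spin configurations in nearly the same order must be nearly proportional. Suppose that $H$ respects every comparison made by $H'$ up to an error $D$, and let $\Delta$ be the largest change of $H$ under one spin flip. If neither Hamiltonian has external fields, we prove that $H$ differs from a nonnegative multiple of $H'$ by a function of oscillation at most $2D+310\Delta$, and that the factor $2$ is optimal. If fields are present and both Hamiltonians live on a graph of chromatic number $\chi$, the bound is $C\chi(D+\Delta)$, with optimal dependence on $\chi$. If $H'$ may couple any two spins, we determine the best factor in front of $D+\Delta$ for every nonzero $H$, up to universal constants. This factor is large only when the ordering of $H$ is close to that of a noninteracting system. The main tool is a rounding theorem for pairs of quadratic polynomials, whose error is a fixed multiple of $\Delta$ regardless of the number of spins.
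\end{abstract}

\section{Introduction}

Many combinatorial optimization problems can be written as the search for a ground state of an Ising Hamiltonian
\[
H(\sigma)=-\sum_{\{x,y\}\in E}J_{xy}\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x,\qquad \sigma\in\{-1,1\}^V,
\]
on a graph $G=(V,E)$ (see \cite{Luc}). Because of analog noise \cite{AMH} and finite precision, a device built for this search works with a substitute $H'$. Fukushima-Kimura, Sakai, Toyokawa and Ueda \cite{FSTU} proposed to judge the substitute by \emph{order preservation}: whenever $H'$ ranks one configuration above another, $H$ should agree, up to an error margin. They proved that this holds if every coefficient of $H'$ is close enough to the corresponding coefficient of $H$.

Order preservation is unaffected when $H'$ is composed with a strictly increasing function, so it looks much weaker than closeness of energies. One may hope to exploit this by designing a substitute that is far from $H$, and cheaper to implement, but ranks the configurations in nearly the same way. When only ground states have to be kept, such substitutes exist and are used to lower the required precision \cite{MGP,GP}. For the whole landscape, we are led to the following questions.
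\begin{enumerate}[label=(\arabic*)]
\item In the absence of external fields, does order preservation force $H'$ to be close to $H$ after a change of the unit of energy?
\item Is this still so with external fields, when $H'$ lives on the same graph as $H$?
\item If $H'$ may couple any two spins, for which $H$ does the conclusion hold?
\end{enumerate}
We answer all three, up to an unavoidable error proportional to the energy of one spin flip. The answer to (1) is yes, with optimal factor $2$ (Theorem \ref{thm:zero}). The answer to (2) is yes, with a factor proportional to the chromatic number (Theorem \ref{thm:graph}). For (3), we find the order of the best factor for every nonzero $H$ (Theorem \ref{thm:all}). The only obstruction is that the ordering of $H$ may be nearly reproduced by external fields alone.

The closest earlier results that we know concern exact orderings on continuous domains. The theorem of Dines \cite{Din} and the S-lemma (see \cite{PT}) turn an implication between two quadratic inequalities on $\R^n$ into a linear inequality between the two functions. Chew, Epstein and Segal \cite{CES} showed that a quadratic utility on lotteries is determined by its ordering up to an affine map, unless the ordering is that of a linear utility. Theorem \ref{thm:all} is a sharp quantitative counterpart of this alternative on the discrete cube. To our knowledge, no converse to approximate order preservation was available for Ising models.

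To pass from the solid cube to its vertices, we round a point so that one quadratic polynomial does not increase, while a second one loses only the energy of a bounded number of flips (Theorem \ref{thm:round}). Independent rounding, as used for polynomial programs in \cite{AKK}, can cause errors of order $\sqrt{|V|}$ flips in both polynomials. Our proof borrows from \cite{BF,AS} the idea of moving a few coordinates at a time along a direction that preserves the constraints. The difficulty here is that both constraints are quadratic.

The paper is arranged in the following way. Section \ref{sec:setting} makes the questions precise. Section \ref{sec:zero} proves the rounding theorem and answers the first question. Section \ref{sec:fields} answers the other two and applies the results to the Gaussian model of \cite{FSTU}.

\section{Setting and the main questions}\label{sec:setting}

Let $V$ be a set of $N$ vertices. A \emph{Hamiltonian on $V$} is a function $H$ of the form displayed above, for any simple graph with vertex set $V$. We put $J_{xy}=0$ when $\{x,y\}$ is not an edge, and say that $H$ \emph{lives on} $G$ if all its nonzero couplings lie on edges of $G$. A Hamiltonian whose couplings all vanish is \emph{noninteracting}. Additive constants affect none of the quantities below, and we ignore them in examples. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

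As in \cite{FSTU}, the \emph{total margin} of $H$ is $R_H=\max H-\min H$. For two Hamiltonians on $V$, define
\begin{align}
D(H,H')&=\max\{H(\tau)-H(\sigma): H'(\sigma)\ge H'(\tau)\},\\
\dist(H,H')&=\min_{\lambda\ge0}R_{H-\lambda H'}.
\end{align}
Order preservation with margin $\varepsilon R_H$, in the sense of \cite{FSTU}, is the inequality $D(H,H')\le\varepsilon R_H$. The second quantity measures how far the landscapes are from being proportional. Since a Hamiltonian has mean zero, it also bounds $\max|H-\lambda H'|$ for an optimal $\lambda$.

If $H'(\sigma)\ge H'(\tau)$ and $\lambda\ge0$, then $H(\tau)-H(\sigma)\le (H-\lambda H')(\tau)-(H-\lambda H')(\sigma)$. Hence
\begin{equation}\label{eq:easy}
0\le D(H,H')\le\dist(H,H')\le R_H.
\end{equation}
By \emph{rigidity} we mean that the middle inequality can be reversed up to a factor. An ordering need not detect changes smaller than the spacing of the energy levels, so a reverse inequality must contain an error term. We use the largest change of $H$ under one spin flip,
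\[
\Delta_H=2\max_{x\in V}\Big(|h_x|+\sum_y|J_{xy}|\Big)\le R_H.
\]
Our bounds are informative when $\Delta_H$ is small compared with $R_H$. The questions now read as follows.
\begin{enumerate}[label=(\arabic*')]
\item Find the smallest $A$ such that $\dist(H,H')\le A\,D(H,H')+C\Delta_H$ for all $V$ and all $H,H'$ without external fields.
\item Bound the ratio $\dist(H,H')/(D(H,H')+\Delta_H)$ in terms of a graph on which both $H$ and $H'$ live.
\item Given $H\ne0$, estimate the supremum of this ratio over all Hamiltonians $H'$ on $V$.
\end{enumerate}

The formula for $H$ defines a multilinear polynomial on the solid cube $K=[-1,1]^V$, which attains its extrema at vertices. We shall compare $D(H,H')$ with
\[
\bD(H,H')=\max\{H(\xi)-H(\zeta):\ \xi,\zeta\in K,\ H'(\xi)\le H'(\zeta)\}.
\]

\section{Rigidity without external fields}\label{sec:zero}

We first show that order preservation extends from the vertices to the solid cube. This step allows external fields and will be used again in Section \ref{sec:fields}.

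\subsection{Rounding a pair of quadratic polynomials}

In this subsection, $f$ is a multilinear polynomial of degree at most two on $\R^n$, and $\rho$ is a number with $|\partial_if|\le\rho$ on $[-1,1]^n$ for all $i$. Write the quadratic part of $f$ as $Q(w)=\sum_{i<j}q_{ij}w_iw_j$, with $q_{ji}=q_{ij}$ and $q_{ii}=0$. Then
\begin{equation}\label{eq:rows}
\sum_j|q_{ij}|\le\rho,\qquad |Q(w)|\le\frac\rho2\sum_iw_i^2.
\end{equation}
We call a coordinate \emph{fractional} if it lies in $(-1,1)$.

\begin{lemma}\label{lem:moves}
Let $a\in\R^n$, and let $\Phi:\R^n\to\R$ be convex on every line whose direction is orthogonal to $a$ and has at most six nonzero coordinates. For every $\zeta\in[-1,1]^n$ there is $\zeta'\in[-1,1]^n$, with at most two fractional coordinates, such that
\[
\Phi(\zeta')\ge\Phi(\zeta)\qquad\text{and}\qquad|f(\zeta')-f(\zeta)|\le144\rho.
\]
\end{lemma}

\begin{proof}
We change $\zeta$ by a sequence of moves. For a move, choose $w\neq0$, supported on at most six fractional coordinates, with
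\begin{equation}\label{eq:move}
a\cdot w=\nabla f(\zeta)\cdot w=0.
\end{equation}
The line $\zeta+\R w$ meets the cube in a segment. By convexity, $\Phi\ge\Phi(\zeta)$ at one of its endpoints $\zeta+sw$, and we go there. The number of fractional coordinates drops, and $f$ changes by $Q(sw)$.

Label the fractional coordinates of the current point by $1,\dots,n'$ greedily, so that for each $k\le n'/2$,
\[
c_k:=|q_{2k-1,2k}|=\max\{|q_{ij}|:2k-1\le i,j\le n'\}.
\]
Put $I_k=\{2k-1,2k\}$ and $W=\sum_kc_k$.

Suppose that $W>6\rho$. We claim that some move leaves $f$ unchanged. For $c_k,c_l>0$, let
\[
\Gamma(k,l)=\frac1{\sqrt{c_kc_l}}\sum_{i\in I_k,\,j\in I_l}|q_{ij}|.
\]
Choose $k$ and $l$ independently, each with distribution $(c_k/W)_k$. By $\sqrt{c_kc_l}\le(c_k+c_l)/2$ and \eqref{eq:rows},
\[
\E\,\Gamma(k,l)\le\frac1{W^2}\sum_kc_k\sum_{i\in I_k}\sum_j|q_{ij}|\le\frac{2\rho}W<\frac13.
\]
Thus there are $k_1,k_2,k_3$ with $\Gamma(k_1,k_2)+\Gamma(k_1,k_3)+\Gamma(k_2,k_3)<1$. They are distinct because $\Gamma(k,k)=2$.

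Restrict the matrix $(q_{ij})$ to $I_{k_1}\cup I_{k_2}\cup I_{k_3}$, and divide the rows and columns in $I_k$ by $\sqrt{c_k}$. Each of the three diagonal blocks now has eigenvalues $\pm1$. The rest of the matrix is symmetric with absolute row sums less than $1$, so its norm is less than $1$. Hence $Q$ has signature $(3,3)$ on these six coordinates, and it takes both signs on the subspace \eqref{eq:move}, whose codimension is at most two. That subspace therefore contains $w\neq0$ with $Q(w)=0$, which proves the claim.

We make such moves, relabeling each time, until $W\le6\rho$. Then we fix the labels and go through $i=n'-2,\dots,1$. If three of the coordinates $i,\dots,n'$ are fractional, we make a move supported on them, which is possible since \eqref{eq:move} consists of two equations. By induction, at most two of the coordinates $i,\dots,n'$ are fractional after step $i$. This step displaces three coordinates by at most $2$ each, so it changes $f$ by at most $12c_{\lceil i/2\rceil}$. The total change is at most $24W\le144\rho$.
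\end{proof}

In the next theorem, nothing is assumed about the size of the coefficients of $g$.

\begin{theorem}\label{thm:round}
Let $f$ and $\rho$ be as above, and let $g$ be any multilinear polynomial of degree at most two. For every $\xi^0\in[-1,1]^n$ there is $\sigma\in\{-1,1\}^n$ such that
\[
g(\sigma)\le g(\xi^0)\qquad\text{and}\qquad f(\sigma)\ge f(\xi^0)-310\rho.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: an extremal point.} Among the minimizers of $g$ on $\{\xi\in[-1,1]^n:f(\xi)\ge f(\xi^0)\}$, let $\xi$ have the fewest fractional coordinates, and put $t=f(\xi)$. It suffices to prove the theorem with $\xi$ in place of $\xi^0$. If $\xi$ is a vertex, we are done. Otherwise we freeze its integral coordinates, and so assume that $\xi$ is an interior point. By the choice of $\xi$,
\begin{equation}\label{eq:boundary}
\text{every boundary point $\zeta$ of the cube with $f(\zeta)\ge t$ has $g(\zeta)>g(\xi)$.}
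\end{equation}
Let $a=\nabla f(\xi)$. If $a_1=0$, then moving the first coordinate keeps $f$ constant while $g$ varies affinely, which contradicts \eqref{eq:boundary}. Hence $a_1\ne0$, and the Lagrange condition gives $\nabla g(\xi)=\mu a$ with $\mu\ge0$. Therefore
\begin{equation}\label{eq:lagrange}
g(\xi+z)-g(\xi)=\mu\big(f(\xi+z)-t\big)-A(z),
\end{equation}
where $A$ is a quadratic form that vanishes at each standard basis vector $e_i$. By minimality, $A(z)\le0$ for all small $z$ with $f(\xi+z)=t$. These $z$ form a smooth hypersurface with tangent space $a^\perp$ at $0$, so $A\le0$ on $a^\perp$.

\emph{Step 2: a bound on $A$.} Put $s_i=1-\xi_i^2$ and $v_i=s_ia_i/(2\rho)$. Since $|v_i|\le s_i/2\le1-|\xi_i|$, the point $\xi+v$ lies in the cube. We have $a\cdot v>0$, and \eqref{eq:rows} gives $|Q(v)|\le\frac14a\cdot v$. Thus $0\le f(\xi+v)-t\le\frac54a\cdot v$. Minimality and \eqref{eq:lagrange} now yield $A(v)\le\frac54\mu\,a\cdot v$.

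Let $\pi z=z-\frac{a\cdot z}{a\cdot v}v$ be the projection onto $a^\perp$ along $v$, and let $b_i=-A(\pi e_i)\ge0$. Expanding $A(\pi e_i)$, and using $A(e_i)=0$, $\sum_is_ia_ie_i=2\rho v$ and $\sum_is_ia_i^2=2\rho\,a\cdot v$, we get
\begin{equation}\label{eq:trace}
\sum_is_ib_i=\frac{4\rho A(v)}{a\cdot v}-\frac{2\rho A(v)}{a\cdot v}\le\frac52\mu\rho.
\end{equation}
The function $\sqrt{-A}$ is a seminorm on $a^\perp$. If $w\in a^\perp$ has at most six nonzero coordinates, then $w=\sum_iw_i\pi e_i$, and so $-A(w)\le6\sum_ib_iw_i^2$. It follows that
\[
\Phi(\zeta)=A(\zeta-\xi)-6\sum_ib_i(1-\zeta_i^2)
\]
satisfies the hypothesis of Lemma \ref{lem:moves}.

\emph{Step 3: a path to a vertex.} Starting from $\xi$, move the first coordinate to $\pm1$ in the direction in which $f$ decreases. Along this segment $A(\zeta-\xi)=0$. Then move the coordinates $2,\dots,n$ in turn to $\pm1$, each in a direction in which $A(\zeta-\xi)$ does not decrease. This is possible because $A$ is affine in each coordinate. By \eqref{eq:lagrange}, the whole path satisfies
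\[
g(\zeta)-g(\xi)\le\mu(f(\zeta)-t).
\]
At the end of the first segment $f<t$, and from then on the path stays in the boundary of the cube. By \eqref{eq:boundary}, $f$ can never return to the value $t$. So the final vertex $\sigma$ has $f(\sigma)<t$ and $g(\sigma)\le g(\xi)$. If $f(\sigma)\ge t-159\rho$, we are done.

Otherwise, let $\zeta$ be the first endpoint of a segment at which $f<t-159\rho$. Each segment changes $f$ by at most $2\rho$, so $f(\zeta)\ge t-161\rho$. Every $\zeta_i$ equals $\xi_i$ or $\pm1$, so \eqref{eq:trace} gives $\Phi(\zeta)\ge-15\mu\rho$. Lemma \ref{lem:moves} provides $\zeta'$, with at most two fractional coordinates, such that
\[
A(\zeta'-\xi)\ge\Phi(\zeta')\ge-15\mu\rho,\qquad t-305\rho\le f(\zeta')\le t-15\rho.
\]
By \eqref{eq:lagrange}, $g(\zeta')\le g(\xi)$. Finally, move the remaining fractional coordinates to $\pm1$, one at a time, without increasing $g$. This lowers $f$ by at most $4\rho$.
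\end{proof}

\begin{corollary}\label{cor:solid}
Any two Hamiltonians on $V$ satisfy $\bD(H,H')\le D(H,H')+155\Delta_H$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:round}, with $n=2N$ and $\rho=\Delta_H/2$, to
\begin{equation}\label{eq:double}
f(\xi,\zeta)=H(\xi)-H(\zeta),\qquad g(\xi,\zeta)=H'(\xi)-H'(\zeta),
\end{equation}
at a point that attains $\bD(H,H')$.
\end{proof}

\subsection{The converse of order preservation}

We now answer question (1'). The rotation in the proof is the classical device behind the theorem of Dines \cite{Din} and the rank-one decomposition of Sturm and Zhang \cite{SZ}.

\begin{theorem}\label{thm:zero}
If $H$ and $H'$ are Hamiltonians on $V$ without external fields, then
\[
D(H,H')\le\dist(H,H')\le2D(H,H')+310\Delta_H.
\]
\end{theorem}

\begin{proof}
The functions $f,g$ of \eqref{eq:double} are now quadratic forms, and $\bD=\bD(H,H')$ is the maximum of $f$ on $\{g\le0\}\cap(K\times K)$. By \eqref{eq:easy} and Corollary \ref{cor:solid}, it suffices to find $\lambda\ge0$ such that $f-\lambda g\le2\bD$ at every vertex of $K\times K$. Vertices with $g=0$ impose no condition. Vertices $u,v$ with $g(u)>0>g(v)$ impose
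\[
\frac{f(u)-2\bD}{g(u)}\le\lambda\le\frac{2\bD-f(v)}{|g(v)|}.
\]
The upper bounds are nonnegative. So a suitable $\lambda$ exists provided that, for every such pair,
\begin{equation}\label{eq:pair}
\theta f(u)+(1-\theta)f(v)\le2\bD,
\end{equation}
where $\theta\in(0,1)$ is defined by $\theta g(u)+(1-\theta)g(v)=0$.

Let $w(s)=\sqrt\theta\cos(s)\,u+\sqrt{1-\theta}\sin(s)\,v$. This point lies in $K\times K$ by the Cauchy--Schwarz inequality, and every quadratic form $F$ satisfies
\[
F(w(s))+F(w(s+\pi/2))=\theta F(u)+(1-\theta)F(v).
\]
Since $g(w(0))>0>g(w(\pi/2))$, there is $s$ with $g(w(s))=0$. Taking $F=g$ shows that $g(w(s+\pi/2))=0$ as well. Hence $f\le\bD$ at both points, and taking $F=f$ gives \eqref{eq:pair}.
\end{proof}

The first example below shows that the answer to (1') is exactly $A=2$. The second shows that an error of order $\Delta_H$ is needed, however small $\Delta_H/R_H$ is.

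\begin{example}
Split $V$ into two halves of even size $n$, with average spins $m_1$ and $m_2$. Let $H=\frac12(m_1+m_2)^2$ and $H'=m_1m_2$. These are the antiferromagnets on the complete graph and on the complete bipartite graph. From $2|m_1m_2|\le m_1^2+m_2^2\le1+m_1^2m_2^2$ we get
\[
H'+|H'|\le H\le H'+|H'|+\tfrac12.
\]
Since $t+|t|$ is nondecreasing, $D(H,H')\le\frac12$. At $(m_1,m_2)=(0,0),(1,1),(1,-1)$, the function $H-\lambda H'$ equals $0$, $2-\lambda$ and $\lambda$. Hence $\dist(H,H')\ge1$, while $\Delta_H\le4/n\to0$.
\end{example}

\begin{example}
For $n\ge3$, let $H=\sum_{i=1}^n\sigma_{2i-1}\sigma_{2i}$ and $H'=H+\frac12\sigma_1\sigma_2$. The levels of $H$ are spaced by $2$, so $D(H,H')=0$. On the other hand, $\Delta_H=2$ and
\[
R_{H-\lambda H'}=|2-3\lambda|+2(n-1)|1-\lambda|\ge1\qquad\text{for all }\lambda.
\]
\end{example}

\section{Rigidity with external fields}\label{sec:fields}

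With external fields there is a new phenomenon. If $L$ is noninteracting and $\max|L|\le1$, then $L$ and $L\pm\frac12L^2$ are Ising Hamiltonians with exactly the same ordering. To measure how far $H$ is from this situation, let
\[
M_H=\min\{D(H,L):L\text{ is noninteracting}\}.
\]
The minimum exists because $D(H,\cdot)$ takes finitely many values, and $M_H\le R_H$. The following theorems answer questions (2') and (3').

\begin{theorem}\label{thm:graph}
If $H$ and $H'$ live on a common graph of chromatic number $\chi$, then
\[
\dist(H,H')\le C\chi\,\big(D(H,H')+\Delta_H\big).
\]
For every $\chi\ge2$, this is optimal up to the value of the universal constant $C$.
\end{theorem}

\begin{theorem}\label{thm:all}
For every Hamiltonian $H\ne0$,
\[
\frac1{10}\,\frac{R_H}{M_H+\Delta_H}\le\sup_{H'}\frac{\dist(H,H')}{D(H,H')+\Delta_H}\le C\,\frac{R_H}{M_H+\Delta_H},
\]
where $H'$ ranges over all Hamiltonians on $V$. Moreover, if $M_H+\Delta_H\le R_H/4$, then some $H'$ has $D(H,H')=M_H$ and $\dist(H,H')\ge R_H/10$.
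\end{theorem}

Before turning to the proofs, we record the qualitative content of Theorem \ref{thm:all}. Call a sequence $(H_n)$ of nonzero Hamiltonians \emph{rigid} if $D(H_n,H_n')=o(R_{H_n})$ implies $\dist(H_n,H_n')=o(R_{H_n})$ for every sequence $(H_n')$ on the same vertex sets.

\begin{corollary}\label{cor:iff}
If $\Delta_{H_n}=o(R_{H_n})$, then $(H_n)$ is rigid if and only if $\liminf_nM_{H_n}/R_{H_n}>0$.
\end{corollary}

\begin{proof}
Sufficiency follows from the upper bound of Theorem \ref{thm:all}. If $M_{H_n}/R_{H_n}\to0$ along a subsequence, use the last assertion of that theorem for large $n$ in the subsequence, and take $H_n'=H_n$ otherwise.
\end{proof}

\subsection{The structure of an order-preserving pair}

For a polynomial $P$ of degree at most two, not necessarily multilinear, let $P_1$ and $P_2$ be its linear and quadratic parts, and put
\[
\osc P=\max_KP-\min_KP,\qquad\|P\|_*=\max_{\xi,u\in K}|\partial_uP(\xi)|,
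\]
where $\partial_u=u\cdot\nabla$. For $u,v\in K$ we have
\begin{equation}\label{eq:norms}
\tfrac12\osc P\le\|P\|_*\le\tfrac52\osc P,\qquad|\partial_u\partial_vP|\le\|P\|_*.
\end{equation}
The first inequality follows by integrating along a segment. For the second, comparing $P(\xi)$ with $P(-\xi)$ gives $|P_1|\le\frac12\osc P$ on $K$ and $\osc P_2\le\osc P$, and we use
\[
\partial_uP(\xi)=P_1(u)+2P_2\big(\tfrac{\xi+u}2\big)-2P_2\big(\tfrac{\xi-u}2\big).
\]
The third follows from $2\partial_u\partial_vP=\partial_vP(u)-\partial_vP(-u)$.

We write $\bD=\bD(H,H')$ from now on. The first lemma says that the gradients of $H$ and $H'$ are nearly parallel everywhere.

\begin{lemma}\label{lem:jacobian}
For all $u,v\in K$, the polynomial $P=\partial_uH\,\partial_vH'-\partial_vH\,\partial_uH'$ satisfies $|P|\le C\bD\|H'\|_*$ on $K$.
\end{lemma}

\begin{proof}
The function $\phi(t)=\max\{H(\xi):\xi\in K,\ H'(\xi)\le t\}$ is nondecreasing on the range of $H'$, and $0\le\phi(H')-H\le\bD$ on $K$. For $\xi\in\frac12K$, consider the parametrized square $\xi+su+tv$, $|s|,|t|\le\frac14$, which lies in $K$. Along its boundary $H'$ is piecewise monotone, so a change of variables gives $\oint\phi(H')\,dH'=0$. By Green's formula,
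\[
\Big|\iint P(\xi+su+tv)\,ds\,dt\Big|=\Big|\oint\big(H-\phi(H')\big)\,dH'\Big|\le2\bD\|H'\|_*.
\]
Since $P$ has degree at most two, dividing by the area $\frac14$ gives
\[
\Big|P(\xi)+\tfrac1{48}\big(P_2(u)+P_2(v)\big)\Big|\le8\bD\|H'\|_*\qquad(\xi\in\tfrac12K).
\]
Evaluating at $0$ and $\pm\zeta/2$ bounds $|P_1(\zeta)|$ and $|P_2(\zeta)|$ by $C\bD\|H'\|_*$ for every $\zeta\in K$. The case $\xi=0$ then bounds $|P(0)|$.
\end{proof}

Assume now that $\|H\|_*=\|H'\|_*=1$, so that $\frac25\le R_H\le2$. Choose $\xi^*,u^*\in K$ with $\partial_{u^*}H(\xi^*)=1$, and define
\begin{gather*}
\ell(u)=\partial_uH(\xi^*),\qquad\lambda=\partial_{u^*}H'(\xi^*),\qquad r=H'-\lambda H,\\
p(s)=H(su^*),\qquad q(s)=r(su^*),\qquad s_1=\ell(\xi^*),\\
K_0=K\cap\ker\ell,\qquad\kappa=\max\{|\partial_vH(\xi)|:v\in K_0,\ \xi\in K\}\le1.
\end{gather*}
The linear form $\ell$ satisfies $|\ell|\le1$ on $K$ and $\ell(u^*)=1$. Consequently,
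\begin{equation}\label{eq:split}
\text{every $u\in K$ equals $\ell(u)u^*+2v$ for some $v\in K_0$.}
\end{equation}
The next lemma shows that the remainder $r$ is nearly a function of $\ell$, and that it is small unless $H$ is nearly a function of $\ell$ too. It quantifies the known fact that two linear maps with everywhere parallel values are either linearly dependent or have a common one-dimensional range (see \cite{BS}).

\begin{lemma}\label{lem:structure}
With this notation:
\begin{enumerate}[label=(\alph*)]
\item $\|r-q\circ\ell\|_*\le C\bD$ and $|q'(s_1)|\le C\bD$;
\item $|H-p\circ\ell|\le2\kappa$ on $K$, and $|p'(s_1)-1|\le10\kappa$;
\item $\kappa\|r\|_*\le C\bD$;
\item $\dist(H,H')\le20\|r\|_*+\bD$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v\in K_0$ and let $P=\partial_{u^*}H\,\partial_vr-\partial_vH\,\partial_{u^*}r$. Replacing $r$ by $H'$ does not change $P$. So Lemma \ref{lem:jacobian} and \eqref{eq:norms} give $|P|\le C\bD$ on $K$ and $\|P\|_*\le C\bD$. Both $\partial_vH$ and $\partial_{u^*}r$ vanish at $\xi^*$. Therefore, for $u\in K$,
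\[
P(\xi^*)=\partial_vr(\xi^*),\qquad\partial_uP(\xi^*)=(\partial_u\partial_{u^*}H)\,\partial_vr(\xi^*)+\partial_u\partial_vr.
\]
These identities bound the value at $\xi^*$ and the derivatives of the affine function $\partial_vr$. Together with the bound on $P$, they yield
\begin{equation}\label{eq:two}
|\partial_vr|\le C\bD\quad\text{and}\quad|\partial_vH\,\partial_{u^*}r|\le C\bD\qquad\text{on $K$, for all $v\in K_0$.}
\end{equation}

For $\xi\in K$, integrate along the segment from $\ell(\xi)u^*$ to $\xi$. By \eqref{eq:split} and \eqref{eq:two}, we get $|r-q\circ\ell|\le C\bD$ and $|H-p\circ\ell|\le2\kappa$ on $K$. By \eqref{eq:norms}, $\|r-q\circ\ell\|_*\le C\bD$ and $\|H-p\circ\ell\|_*\le10\kappa$. Differentiating at $\xi^*$ in the direction $u^*$ completes (a) and (b).

Any two affine functions $F_1,F_2$ satisfy
\[
\max_K|F_1|\,\max_K|F_2|\le16\max_K|F_1F_2|.
\]
Indeed, on a segment joining a maximizer of $|F_1|$ to a maximizer of $|F_2|$, each $|F_i|$ is below a quarter of its maximum on at most $\frac25$ of the length. Applied to \eqref{eq:two}, this gives $\kappa\max_K|\partial_{u^*}r|\le C\bD$. Also $\|r\|_*\le\max_K|\partial_{u^*}r|+C\bD$, by \eqref{eq:split} and \eqref{eq:two}. This proves (c).

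Since $\dist(H,H')\le R_H\le2$, part (d) is clear if $\|r\|_*\ge\frac1{10}$. Otherwise $|\lambda|\ge1-\|r\|_*>\frac9{10}$, and
\[
R_{H-H'/\lambda}\le2\|r\|_*/|\lambda|\le3\|r\|_*<R_H.
\]
If $\lambda>0$, this proves (d). If $\lambda<0$, it shows that $H'$ is smaller at a maximizer of $H$ than at a minimizer of $H$. Then $\bD=R_H$, and (d) holds again.
\end{proof}

\subsection{Proofs of the theorems}

If $H=0$ or $H'=0$, then $\dist(H,H')=D(H,H')$ and the upper bounds are immediate. Otherwise, by homogeneity, we may assume $\|H\|_*=\|H'\|_*=1$ when proving them. By Lemma \ref{lem:structure}(a),
\begin{equation}\label{eq:rq}
\|r\|_*\le\max_{[-1,1]}|q'|+C\bD.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Write $u^*=u^1+\dots+u^\chi$, where $u^k$ is supported on the $k$-th color class. No coupling of $r$ joins two vertices of one class, so $\partial_{u^k}^2r=0$. Let $w=\sum_k\pm u^k\in K$, with independent uniform signs. Then
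\[
\E\,\partial_w^2r=0,\qquad\E\,\partial_w^2(q\circ\ell)=q''\sum_k\ell(u^k)^2.
\]
The last sum is at least $1/\chi$, because $\sum_k\ell(u^k)=1$. Lemma \ref{lem:structure}(a) and \eqref{eq:norms} give $|q''|\le C\chi\bD$ and $|q'(s_1)|\le C\bD$. Hence $\|r\|_*\le C\chi\bD$ by \eqref{eq:rq}. Lemma \ref{lem:structure}(d) and Corollary \ref{cor:solid} finish the proof of the bound.

For optimality, take the complete $\chi$-partite graph with classes $V_k$ of equal even size. Put $m_k=N^{-1}\sum_{x\in V_k}\sigma_x$ and $m=\sum_km_k$. Both
\[
H=m\qquad\text{and}\qquad H'=m+\frac14\Big(m^2-\sum_km_k^2\Big)
\]
live on this graph. The function $m+m^2/4$ has slope at least $\frac12$ on $[-1,1]$, and $0\le\sum_km_k^2\le1/\chi$. So $D(H,H')\le1/(2\chi)$, and also $\Delta_H=2/N\le1/\chi$. Now evaluate $H-\lambda H'$, for any $\lambda\ge0$, at the two constant configurations and at one with all $m_k=0$. This gives $R_{H-\lambda H'}\ge\max\{|2-2\lambda|,\lambda/8\}\ge\frac2{17}$.
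\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\emph{Upper bound.} If $p$ is monotone on $[-1,1]$, put $\omega=0$. Otherwise $p(s)=p(s_0)+b(s-s_0)^2$ with $|s_0|<1$, and we put
\[
\gamma=1-|s_0|,\qquad\omega=|b|\gamma^2.
\]
By \eqref{eq:norms}, $|b|\le\frac12$, so $\omega\le\frac12$. The number $\omega$ is the variation of $p$ on the shorter of its two intervals of monotonicity. Taking $L=\ell$ or $L=-\ell$, according to the direction of $p$ on the longer one, we obtain from Lemma \ref{lem:structure}(b) that
\begin{equation}\label{eq:M}
M_H\le\omega+4\kappa.
\end{equation}

We claim that $\omega\|r\|_*\le C\bD$. By Lemma \ref{lem:structure}(c), we may assume that $\kappa<\frac1{20}$ and $\omega>0$. Write
\[
H'\big((s_0+t)u^*\big)=H'(s_0u^*)+\alpha t+\beta t^2.
\]
Here $|\alpha|\le1$ and $|\beta|\le\frac12$, and $\alpha=q'(s_0)$ because $p'(s_0)=0$. There are two cases.
\begin{itemize}
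\item If $|\alpha|\ge|\beta|\gamma$, the value of $H'$ at $t=0$ lies between its values at $t=\pm\gamma$. At both of these points, $H$ differs from its value at $t=0$ by $b\gamma^2$. One of the two comparisons gives $\bD\ge\omega\ge\omega|\alpha|$.
\item Otherwise $\theta=|\alpha/\beta|<\gamma$. There are $t,t'$ with $|t|=\gamma$, $|t'|=\gamma-\theta$ and $t+t'=-\alpha/\beta$, and $H'$ takes equal values at them. Hence
\[
\bD\ge|b|\big(\gamma^2-(\gamma-\theta)^2\big)\ge|b|\gamma\theta\ge\omega|\alpha|.
\]
\end{itemize}
In both cases $|q'(s_0)|\le\bD/\omega$. By Lemma \ref{lem:structure}(a) and (b), we also have $|q'(s_1)|\le C\bD$ and $|s_1-s_0|\ge|p'(s_1)|\ge\frac12$. Since $q'$ is affine, $|q'|\le C\bD/\omega$ on $[-1,1]$, and \eqref{eq:rq} proves the claim.

The claim, \eqref{eq:M} and Lemma \ref{lem:structure}(c) give $M_H\|r\|_*\le C\bD$. By Lemma \ref{lem:structure}(d) and Corollary \ref{cor:solid},
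\[
M_H\dist(H,H')\le CR_H\bD\le CR_H\big(D(H,H')+\Delta_H\big).
\]
Adding $\Delta_H\dist(H,H')\le R_H\Delta_H$ yields the upper bound.

\emph{Lower bound.} If $M_H+\Delta_H>R_H/4$, take $H'=0$, for which the ratio is $R_H/(R_H+\Delta_H)\ge\frac12$. Otherwise, let $L$ attain $M_H$. Then $L\ne0$, and we scale it so that $\max L=1$. Choose $\sigma^\pm$ with $L(\sigma^\pm)=\pm1$. By the definition of $D(H,L)$,
\[
H(\sigma^+)-H(\sigma^-)\ge R_H-2M_H.
\]
On a path of single flips from $\sigma^-$ to $\sigma^+$, some $\sigma^0$ has $H(\sigma^0)$ within $\Delta_H/2$ of the average of $H(\sigma^+)$ and $H(\sigma^-)$. Put $s=L(\sigma^0)$. Let $H'=L-\frac12L^2$ if $s\ge0$, and $H'=L+\frac12L^2$ otherwise. Then $H'$ is a strictly increasing function of $L$, so $D(H,H')=M_H$. Moreover, $H'(\sigma^+)-H'(\sigma^-)=2$ and
\[
\Big|H'(\sigma^0)-\frac{H'(\sigma^+)+H'(\sigma^-)}2\Big|=|s|+\frac{1-s^2}2\ge\frac12.
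\]
For any $\lambda\ge0$, the number $\delta=R_{H-\lambda H'}$ therefore satisfies
\[
R_H-2M_H\le2\lambda+\delta,\qquad\lambda/2\le\delta+\Delta_H/2.
\]
Hence $5\delta\ge R_H-2M_H-2\Delta_H\ge R_H/2$. This proves the last assertion and the lower bound.
\end{proof}

\subsection{Examples}

Theorem \ref{thm:graph} applies with a universal factor to King's graphs and to discrete tori of any dimension, whose chromatic numbers are at most four. To apply Theorem \ref{thm:all}, we need to estimate $M_H$. In the first example, rigidity is lost at a critical field.

\begin{example}
Let $H=-\frac N2(m+h)^2$ be the Curie--Weiss Hamiltonian, where $m$ is the average spin and $h$ is fixed. Then $R_H$ has order $N$ and $\Delta_H$ is bounded. If $|h|\ge1$, then $H$ is monotone in $m$, so $M_H=0$.

Let $|h|<1$, and let $L$ be noninteracting. Fix an attainable value of $m$ with $|m+h|\le1/N$. The average of $L$ over the configurations with this value is $mL(\mathbf 1)$, where $\mathbf 1$ is the all-plus configuration. So one of them, say $\tau$, has $L(\tau)\le L(\sigma)$ for some $\sigma\in\{\mathbf 1,-\mathbf 1\}$. Hence $M_H\ge\frac N2((1-|h|)^2-N^{-2})$. By Corollary \ref{cor:iff}, the model is rigid if and only if $|h|<1$.
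\end{example}

For disordered models we use a variant of Littlewood's mixed-norm inequality \cite{Lit}. Write $\|J_x\|_2=(\sum_yJ_{xy}^2)^{1/2}$ and $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:littlewood}
Every Hamiltonian satisfies
\[
M_H\ge\frac14\sum_x\big(\|J_x\|_2-2|h_x|\big)_+,\qquad R_H\ge\frac15\sum_x\big(\|J_x\|_2+|h_x|\big).
\]
\end{lemma}

\begin{proof}
Choose a partition $V=I\cup I'$ that maximizes $\sum_{x\in I,y\in I'}J_{xy}^2$. For every $x$, at least half of $\|J_x\|_2^2$ then comes from the other part. Let $\eta$ be uniform on $\{-1,1\}^{I'}$, and put $S_x=\sum_{y\in I'}J_{xy}\eta_y$ for $x\in I$. Khinchin's inequality $\E|S_x|\ge(\E S_x^2/2)^{1/2}$ \cite{Sza} gives $\E|S_x|\ge\frac12\|J_x\|_2$.

Given $L(\sigma)=\sum_xl_x\sigma_x$, choose signs $\epsilon_x$ with $\epsilon_xl_x\ge0$, and let $T=\{x\in I:\epsilon_x(h_x+S_x)>0\}$. Let $\sigma=\epsilon$ and $\tau=-\epsilon$ on $T$. Let both equal $\eta$ on $I'$ and a common configuration $\zeta$ on $I\setminus T$. Then $L(\sigma)\ge L(\tau)$, and
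\[
H(\tau)-H(\sigma)=2\sum_{x\in T}\epsilon_x(h_x+S_x)+2\sum_{x\in T,\,y\in I\setminus T}J_{xy}\epsilon_x\zeta_y.
\]
The last sum is nonnegative for one of $\pm\zeta$. Averaging over $\eta$, and using the symmetry of $S_x$, we get
\[
D(H,L)\ge\sum_{x\in I}\E\big(|S_x|-|h_x|\big)_+\ge\frac12\sum_{x\in I}\big(\|J_x\|_2-2|h_x|\big)_+.
\]
The same holds for $I'$, and the first inequality follows. The even part of $H$ has no fields and has total margin at most $R_H$, so $\sum_x\|J_x\|_2\le4R_H$. The odd part gives $\sum_x|h_x|\le R_H/2$.
\end{proof}

Applied to $H-\lambda H'$ with an optimal $\lambda$, the lemma shows that our theorems also control the coefficients:
\begin{equation}\label{eq:coeff}
\sum_x\big(\|J_x-\lambda J_x'\|_2+|h_x-\lambda h_x'|\big)\le5\dist(H,H').
\end{equation}

\begin{proposition}\label{prop:gauss}
Let $G$ be a graph with $N$ vertices, none of them isolated. Let the couplings on its edges and the fields be independent standard Gaussian variables. With probability at least $1-2e^{-c\sqrt N}$, every Hamiltonian $H'$ on $V$ satisfies
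\[
\dist(H,H')\le C\big(D(H,H')+\Delta_H\big).
\]
\end{proposition}

\begin{proof}
We use Gaussian concentration and the Sudakov--Fernique inequality (see \cite{BLM}). Let $S=\sum_x\sqrt{\deg x}\ge N$ and $Y=\sum_x(\|J_x\|_2-2|h_x|)_+$. For each $x$, the event $\{\|J_x\|_2\ge\frac12\sqrt{\deg x},\ |h_x|\le\frac18\}$ has probability at least $c$, so $\E Y\ge cS$. Since $Y$ is a $\sqrt{6N}$-Lipschitz function of the coefficients, $M_H\ge Y/4\ge cS$ with probability at least $1-e^{-cN}$.

Next, $\E(H(\sigma)-H(\tau))^2\le4\sum_{x:\sigma_x\ne\tau_x}(\deg x+1)$. Comparison with $\sum_x\sqrt{\deg x+1}\,Z_x\sigma_x$, for independent standard Gaussians $Z_x$, gives $\E R_H\le3S$. The function $R_H$ is $2\sqrt{|E|+N}$-Lipschitz, and $|E|+N\le2\sqrt NS$. So $R_H\le4S$ with probability at least $1-e^{-\sqrt N/16}$. On the intersection of the two events $M_H\ge cR_H$, and Theorem \ref{thm:all} applies.
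\end{proof}

The last example limits every substitute for the Sherrington--Kirkpatrick Hamiltonian on the same spins, whether or not it is obtained by rounding.

\begin{example}
Let $G$ be complete in Proposition \ref{prop:gauss}. With probability tending to one, its conclusion holds, $R_H\le4N^{3/2}$, $\Delta_H\le2N$, and the empirical distribution function of the couplings is uniformly within $N^{-2/3}$ of the Gaussian one. We work on this event, with $N$ large.

Suppose that the numbers $J_{xy}'$, $x\ne y$, take at most $k\le\sqrt N$ values. The points within $1/(4k)$ of a value of $\lambda J'$ form at most $k$ intervals, of total Gaussian measure less than $\frac15$. Thus $|J_{xy}-\lambda J_{xy}'|\ge1/(4k)$ for at least half of the pairs. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:coeff} is at least $cN^{3/2}/k$, and so
\[
D(H,H')\ge cN^{3/2}/k-2N.
\]
Hence order preservation with margin $\varepsilon R_H$, for $\varepsilon\ge N^{-1/2}$, requires at least $\log_2(1/\varepsilon)-C$ binary digits per coupling, whatever values the digits represent.

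Similarly, if at least half of the $J_{xy}'$ vanish, then $|J_{xy}-\lambda J_{xy}'|\ge\frac14$ for at least a quarter of the pairs. Then $D(H,H')\ge cR_H$, however the remaining couplings and the fields are tuned.
\end{example}

\subsection{Generalizations}

It is natural to ask for similar results when more than two spins interact. Theorem \ref{thm:round} does not extend to that case. Let $f=\sum_{i=1}^n\xi_i$, so that $\rho=1$, and let $g$ be the multilinear cubic polynomial that agrees with $(f+\frac12\sqrt n)(f-\sqrt n)^2$ on $\{-1,1\}^n$. Then $g(0)=-n^{3/2}$, and every vertex with $g(\sigma)\le g(0)$ has $f(\sigma)<f(0)-\frac12\sqrt n$. We do not know the correct error term in the rigidity theorems for such interactions. For pair interactions, the best constant in front of $\Delta_H$ in Theorem \ref{thm:zero} also remains open; our results place it between $\frac12$ and $310$.

\end{document}
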